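\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ecert}{\varepsilon_{\rm cert}}
\newcommand{\esad}{\varepsilon_{\rm sad}}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title{Decomposition of Saddle Point Problems via Accuracy Certificates:\\
A Proof without Regular Subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Cox turns an accuracy certificate for a small induced saddle point
problem into an equally accurate solution of the large master problem. It
underlies a decomposition method for linear programs having both linking
variables and linking constraints. The known proofs go through specially chosen
``regular'' sub- and supergradients of the master function. We prove the full
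theorem without them. Each oracle answer says that a certain convex function is
minimal in each of two blocks of variables separately. One line of inequalities
shows that this minimum is global, and averaging finishes the proof.
\end{abstract}

\section{Introduction}

The theorem discussed here arose from Linear Programming problems of the form
\begin{equation}\label{LP}
\min_{x=[x_1;x_2]}\left\{c^Tx:\ A^{11}x_1+A^{12}x_2\le b_1,\ \
A^{21}x_1+A^{22}x_2\le b_2,\ \ \|x\|_\infty\le R\right\}
\end{equation}
with two features.
\begin{itemize}
\item[(1)] Problems involving only the matrix $A^{22}$ are cheap, for instance
because this matrix is block-diagonal.
\item[(2)] There are few {\sl linking variables} $x_1$ and few {\sl linking
constraints} (those with right hand side $b_1$).
\end{itemize}
Once the multipliers $y=[y_1;y_2]$ are bounded, the Lagrange function
$\Psi(x,y)$ of \eqref{LP} defines a {\sl master} saddle point problem. Solving
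out $(x_2,y_2)$ leaves a small {\sl induced} problem in $(x_1,y_1)$. Cox
\cite[Theorem 1]{Cox} showed, for a class of convex-concave $\Psi$ which includes
this one, that the weights of an accuracy certificate for the induced problem
also produce a solution of the master problem, with no loss of accuracy.

His argument needs subgradients of $\Psi$ taken jointly in $(x_1,x_2)$, with a
prescribed $x_2$-component, and similar supergradients in $(y_1,y_2)$. We ask:
\emph{Can the theorem be proved without constructing or using these objects?}
It can. Section \ref{known} reviews the two earlier proofs and identifies the
steps we remove. Section \ref{direct} gives the new proof, with all definitions.
That proof uses no result from the papers we cite.

\section{Two Known Proofs}\label{known}

\subsection{Proof A: Regular Subgradients}
The development in \cite[Sections 3.2--3.4]{Cox} has five parts.
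\begin{enumerate}
\item[i.] Regular subgradients are shown to exist. This takes an approximation
by interior points, uniform Lipschitz bounds and a convergent subsequence.
\item[ii.] Their projections are shown to be subgradients of the induced
function. Together with part i, this sets up the oracle of the theorem.
\item[iii.] Their remaining components are discarded by means of optimality
conditions, once for $x$ and once for $y$.
\item[iv.] The resulting inequalities are averaged, as in the work of
Nemirovski, Onn and Rothblum \cite{NOR}, who introduced accuracy certificates.
\item[v.] The bound is passed from the master problem to the induced problems.
\end{enumerate}

\subsection{Proof B: Lifted Protocols}
The closest other proof we know is that of Cox, Juditsky and Nemirovski
\cite[Proposition 2]{CJN}. They define regularity by a compatibility inequality
and study it in their Lemmas 2 and 3. They then lift the execution protocol to
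the master problem, compare the residuals of the two protocols, and finish with
parts iv and v. Their setting is different: $\Psi$ is Lipschitz continuous but
need not be differentiable, and the domains need not be direct products. We work
in the setting of \cite{Cox}.

\section{A Direct Proof}\label{direct}

\subsection{Setting and Approach}
Let $X_1,X_2,Y_1,Y_2$ be solids, that is, convex compact sets with nonempty
interiors in Euclidean spaces. Put $X=X_1\times X_2$, $Y=Y_1\times Y_2$,
$Z=X\times Y$ and $Z_i=X_i\times Y_i$. We split a point $z=(x,y)\in Z$ into the
blocks $z_i=(x_i,y_i)\in Z_i$. The hypotheses on $\Psi:Z\to\bR$ are those of
\cite{Cox}, and we keep their labels.
\begin{quote}
{\bf Assumption B.} {\sl The function $\Psi$ is continuous, convex in $x$ and
concave in $y$.}

{\bf Assumption C.} {\sl At points with $z_1\in\inter Z_1$ the partial gradients
$\nabla_{x_2}\Psi$ and $\nabla_{y_2}\Psi$ exist. On this set the first is
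continuous in $x$ for fixed $y$, and the second is continuous in $y$ for fixed
$x$.}
\end{quote}
The two induced functions are
\[
\Psi_1(x_1,y_1)=\min_{x_2\in X_2}\max_{y_2\in Y_2}\Psi(x,y),\qquad
\Psi_2(x_2,y_2)=\min_{x_1\in X_1}\max_{y_1\in Y_1}\Psi(x,y).
\]
For a function $\theta$ on $U\times V$, the inaccuracy of a pair
$(\bar u,\bar v)$ is
\[
\esad((\bar u,\bar v)|\theta,U,V)
=\sup_{v\in V}\theta(\bar u,v)-\inf_{u\in U}\theta(u,\bar v).
\]

\paragraph{Approach.} We attach to each oracle answer a single convex function
on $Z$, which serves both players at once. It is the Nikaid\^o--Isoda function
\cite{NI} of the game, up to sign and an affine term. Lemma \ref{block} below,
applied once to this function, replaces parts i--iii, and no protocol is lifted.
This is where the saving lies. Parts iv and v were already short, and we keep
them essentially as in \cite{NOR,Cox}.

\subsection{Blockwise Minima of Convex Functions}
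The principle that suitable smoothness makes a blockwise minimum of a convex
function global is familiar from coordinate descent, see, e.g., \cite{Tseng}. We
need the following form of it, with smoothness in one block only.

\begin{lemma}\label{block}
Let $U,V$ be convex sets containing the origin, and let $H:U\times V\to\bR$ be
convex with $H(0,0)=0$. Suppose that $\nabla_vH(u,0)$ exists for $u$ near $0$ and
is continuous at $u=0$. If $H(u,0)\ge0$ and $H(0,v)\ge0$ for all $u\in U$,
$v\in V$, then $H\ge0$ on $U\times V$.
\end{lemma}

\noindent{\bf Proof.} Fix $(u,v)$. For small $s>0$, convexity (twice) and
$H(su,0)\ge0$ give
\[
sH(u,v)\ \ge\ H(su,sv)\ \ge\ H(su,0)+s\langle\nabla_vH(su,0),v\rangle
\ \ge\ s\langle\nabla_vH(su,0),v\rangle .
\]
Dividing by $s$ and letting $s\downarrow0$, we get
$H(u,v)\ge\langle\nabla_vH(0,0),v\rangle=\lim_{s\downarrow0}H(0,sv)/s\ge0$.
\hfill$\blacksquare$

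\subsection{Recovery from a Certificate: Construction and Main Result}

\paragraph{The protocol.} An execution protocol
$P_\tau=\{(z_1^t,e^t)\}_{t=1}^\tau$ consists of search points
$z_1^t=(x_1^t,y_1^t)$ and oracle answers $e^t$. There are two kinds of steps.
\begin{itemize}
\item If $z_1^t\notin\inter Z_1$, we write $t\in J_\tau$. Then $e^t\ne0$ is a
separator: $\langle e^t,z_1^t-z_1\rangle\ge0$ for all $z_1\in Z_1$.
\item If $z_1^t\in\inter Z_1$, we write $t\in I_\tau$. The oracle completes
$z_1^t$ to a point $z^t=(x^t,y^t)\in Z$ and returns $e^t=(e^t_x,e^t_y)$, where
\begin{itemize}
\item[(a)] $z_2^t$ is a saddle point on $X_2\times Y_2$ of $\Psi$ with $z_1$ held
at $z_1^t$;
\item[(b)] $e^t_x$ is a subgradient of $\Psi$ in $x_1$ alone, and $e^t_y$ is a
subgradient of $-\Psi$ in $y_1$ alone, both taken at $z^t$.
\end{itemize}
\end{itemize}
The subgradients in (b) exist simply because $z_1^t$ is interior, and any choice
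is allowed. Every protocol of \cite{Cox} is of this kind. Indeed, $e^t_x$ is there
the $x_1$-component of a joint subgradient in $x$, and setting $x_2=x_2^t$ in the
subgradient inequality gives (b). The same applies to $e^t_y$.

\paragraph{The certificate.} As in \cite{NOR}, an accuracy certificate is a
vector $\zeta\in\bR^\tau_+$ with $\sum_{t\in I_\tau}\zeta_t=1$. Its residual on a
solid $\bB$ is
\[
\ecert(\zeta|P_\tau,\bB)
=\max_{z_1\in\bB}\sum_{t=1}^\tau\zeta_t\langle e^t,z_1^t-z_1\rangle .
\]

\begin{theorem}[Cox]\label{main}
Under Assumptions {\bf B} and {\bf C}, let $\zeta$ be an accuracy certificate for
$P_\tau$, and let $\bB\supset Z_1$ be a solid. Then
$(\widehat x,\widehat y)=\sum_{t\in I_\tau}\zeta_t(x^t,y^t)$ belongs to $Z$, and
\begin{align}
\esad((\widehat x,\widehat y)|\Psi,X,Y)&\le\ecert(\zeta|P_\tau,\bB),
\label{master}\\
\esad((\widehat x_i,\widehat y_i)|\Psi_i,X_i,Y_i)&\le\ecert(\zeta|P_\tau,\bB),
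\qquad i=1,2.\label{induced}
\end{align}
\end{theorem}

\noindent{\bf Proof.} For $t\in I_\tau$, the function
\[
H_t(z)=\Psi(x,y^t)-\Psi(x^t,y)+\langle e^t,z_1^t-z_1\rangle
\]
is convex on $Z$ and vanishes at $z^t$. It is nonnegative when $z_1=z_1^t$, by
(a). It is nonnegative when $z_2=z_2^t$, by adding the two subgradient
inequalities in (b). By Assumption {\bf C}, its gradient in $z_2$, namely
$(\nabla_{x_2}\Psi(x,y^t),-\nabla_{y_2}\Psi(x^t,y))$, exists and is continuous
near $z^t$. Lemma \ref{block}, with the origin moved to $z^t$, gives $H_t\ge0$ on
$Z$.

The point $(\widehat x,\widehat y)$ lies in $Z$ since $Z$ is convex. For every
$(x,y)\in Z$,
\begin{align*}
\Psi(\widehat x,y)-\Psi(x,\widehat y)
&\le\textstyle\sum_{t\in I_\tau}\zeta_t\,[\Psi(x^t,y)-\Psi(x,y^t)]
&&\text{[Jensen's inequality]}\\
&\le\textstyle\sum_{t=1}^\tau\zeta_t\langle e^t,z_1^t-z_1\rangle
&&\text{[$H_t\ge0$ for $t\in I_\tau$, separation for $t\in J_\tau$]}\\
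&\le\ecert(\zeta|P_\tau,\bB)
&&\text{[$z_1\in\bB$].}
\end{align*}
Thus $\alpha=\max_{y\in Y}\Psi(\widehat x,y)$ and
$\beta=\min_{x\in X}\Psi(x,\widehat y)$ satisfy
$\alpha-\beta\le\ecert(\zeta|P_\tau,\bB)$, which is \eqref{master}.

In the definition of $\Psi_i$, the minimizing player may choose the other block
of $\widehat x$, so $\Psi_i(\widehat x_i,\cdot)\le\alpha$. The maximizing player
may choose the other block of $\widehat y$, so
$\Psi_i(\cdot,\widehat y_i)\ge\beta$. This gives \eqref{induced}.
\hfill$\blacksquare$

\begin{remark}\rm
Parts i and ii of Proof A were not used, but both now follow. For part i, apply
Lemma \ref{block} at $x^t$ to $\Psi(x,y^t)-\Psi(z^t)-\langle g,x-x^t\rangle$ with
$g=(e^t_x,\nabla_{x_2}\Psi(z^t))$. It shows that $g$ is a joint subgradient, hence
a regular one in the sense of \cite{Cox}. For part ii, set $y=y^t$ in $H_t\ge0$
to get
\[
\Psi_1(x_1,y_1^t)\ \ge\ \min_{x_2\in X_2}\Psi(x,y^t)
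\ \ge\ \Psi_1(x_1^t,y_1^t)+\langle e^t_x,x_1-x_1^t\rangle .
\]
The statements in $y$ are symmetric. So (a) and (b) describe a First Order oracle
for $\Psi_1$, and under Assumption {\bf C} its answers are automatically
projections of regular sub- and supergradients.
\end{remark}

\end{document}
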